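\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Real}{\mathbb R}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Oo}{\mathcal O}
\newcommand{\Reach}{\textsc{Reach}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Step}{\mathit{Step}}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\st}{star}

\begin{document}
\title{Dimension Threshold and Complexity of the Reach-Avoid Problem for Constant-Rate Multi-Mode Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A constant-rate multi-mode system moves a point of $\Real^n$ by switching finitely often among finitely many velocities. Krishna, Kumar, Somenzi, Touri, and Trivedi proved that reaching a target while avoiding convex polyhedral obstacles is undecidable in general, and decidable when the obstacles are closed. We sharpen both statements. The problem is undecidable in dimension three for one fixed system with four modes, fixed open obstacles, and a fixed target, so that only the start point varies. In dimension two it is decidable for arbitrary polyhedral obstacles. For closed obstacles it is NEXPTIME-complete when the dimension is part of the input, and NP-complete in every fixed dimension $n\ge3$.
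\end{abstract}

\section{Introduction}

A motion planner that respects the motion primitives of a vehicle must find a path that is both collision-free and executable. Constant-rate multi-mode systems~\cite{ATW12} are among the simplest models of this task: each primitive is a constant velocity, and any primitive may be used at any time. Alur, Trivedi, and Wojtczak~\cite{ATW12} solved reachability inside a convex polytope in polynomial time. Krishna et al.~\cite{KKSTT17} added polyhedral obstacles. Their main theorem states that reachability is then undecidable, but is decidable if the obstacles are closed.

That theorem leaves two questions. Its reduction spends at least one variable and two modes on every instruction of a counter machine, so it does not cover a robot in the plane or in space with a few primitives. Its decision procedure may examine exponentially long sequences of cells, and no matching lower bound is given.

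We answer both questions. Reachability is decidable in the plane, and undecidable in $\Real^3$ with four modes, a fixed compact safety set, and a fixed target. For closed obstacles it is NEXPTIME-complete, and NP-complete in each fixed dimension $n\ge3$. Both lower bounds hold when the velocities are just the unit coordinate vectors. All our upper bounds follow from one criterion, which strictly generalizes the closedness assumption of~\cite{KKSTT17}.

The closest later work is by Blondin, Offtermatt, and Sansfa\c{c}on-Buchanan \cite{BOS23}, who extend the undecidability result to safety sets that are unions of bounded polytopes, starting from Petri nets with inhibitor arcs. The threshold between two and three dimensions is known for piecewise-constant derivative systems~\cite{AMP95}, but there each region has its own velocity, whereas our velocities are available everywhere. Under a convex differential inclusion, reach-while-avoid sets are computable~\cite{BFM11}; the difference is that a multi-mode system cannot mix its modes while sliding along a face.

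Our reductions use several known ideas. Flows on surfaces were related to one-dimensional affine maps by Asarin et al.~\cite{AMPS12}. For reachability under such maps see Jaax and Kiefer~\cite{JK20}. Quartz et al.~\cite{QSDL26} recently proved undecidability for fractional linear maps of one variable, detecting errors $p$-adically. Our geometry needs affine maps on a bounded interval, so we prove a suitable auxiliary statement in the appendix. Its device of leaving marks that must later cancel is in the spirit of Lohrey, Steinberg, and Zetzsche~\cite{LSZ15}. Our NP-hardness proof adapts the path encoding of Canny and Reif~\cite{CR87}. Our NEXPTIME-hardness proof uses the planar encoding of Turing machines due to Moore~\cite{Moo90}. A related NEXPTIME-completeness result, for time-bounded hybrid automata with nonnegative rates~\cite{BDG12}, concerns a model with control locations and resets, which multi-mode systems lack.

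\section{Motivating Example}

Let $\Hh_4$ be the three-dimensional system whose rates are
\[
e_1,\quad e_2,\quad e_3,\quad -(e_1+e_2+e_3).
\]
Every vector is a nonnegative combination of these, so $\Hh_4$ can go anywhere in a connected open set. On a surface it behaves differently. For $|\xi|\le1$ put
\begin{align*}
G_0(\xi)&=(\xi,\,3\xi,\,9\xi), & G_1(\xi)&=(20+\tfrac\xi2,\,3\xi,\,9\xi),\\
G_2(\xi)&=(20+\tfrac\xi2,\,20+\tfrac{3\xi}2,\,9\xi), & G_3(\xi)&=(20,20,20)+G_0(\tfrac\xi2).
\end{align*}
For $j=1,2,3$ the segments $[G_{j-1}(\xi),G_j(\xi)]$ fill a trapezoid, and $e_j$ is the only rate parallel to it. A run that starts at $G_0(\xi)$ and stays on these trapezoids must follow $G_1(\xi),G_2(\xi),G_3(\xi)$. It thus computes $\xi\mapsto\xi/2$ exactly. Section~\ref{sec:undec} assembles such ribbons into a universal machine.

Closed obstacles cannot confine a run to a surface, but irreversibility has a similar effect. If the rates are only $e_1,e_2,e_3$, then a run in the slab $|x(1)+x(2)|<\eta$ changes its first two coordinates by less than $2\eta$. Section~\ref{sec:complexity} uses this kind of approximate memory.

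\section{Problem Formulation}

\noindent{\bf Points and Vectors.} We write $x(i)$ for the $i$-th coordinate of $x$, and $x\le y$ for the coordinatewise order. A path is \emph{monotone} if it is nondecreasing in this order. For a convex set $K$, let $\lin K$ be the linear span of $K-K$. A vector is \emph{parallel} to $K$ if it lies in $\lin K$.

\smallskip\noindent{\bf Obstacles.} As in~\cite{KKSTT17}, an \emph{obstacle} is the solution set of finitely many strict or non-strict linear inequalities. Obstacles may overlap and may be unbounded. An obstacle is \emph{closed} if all its inequalities are non-strict, and \emph{open} if all are strict. A finite set $\Oo$ of obstacles defines the \emph{safety set} $S=\Real^n\setminus\bigcup\Oo$. All input numbers are rational and written in binary.

\begin{definition}
A \emph{multi-mode system} (MMS) $\Hh=(M,n,R)$ consists of a finite set $M$ of modes and a map $R:M\to\mathbb Q^n$ giving their rates. A \emph{run} is a finite polygonal path $x_0,\dots,x_k$ with $x_i-x_{i-1}=t_iR(m_i)$, where $m_i\in M$ and $t_i\ge0$. It is \emph{$S$-safe} if all its points lie in $S$. The problem $\Reach(\Hh,S,x_s,x_t)$ asks whether an $S$-safe run leads from $x_s$ to $x_t$.
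\end{definition}

Let $C$ be the cone of nonnegative combinations of the rates. Every run from $x$ to $y$ satisfies $y-x\in C$. We use the following converse.

\begin{lemma}[\cite{ATW12}]\label{lem:convex}
Let $K$ be convex and open in its affine hull, and let $x,y\in K$. If $y-x$ is a nonnegative combination of rates parallel to $K$, then a $K$-safe run leads from $x$ to $y$. Its vertices can be taken rational if $x$ and $y$ are.
\end{lemma}
\begin{proof}
Write $y-x=\sum_m t_mR(m)$ using only those rates, with rational $t_m$ in the rational case. Use each mode for time $t_m/l$, and repeat $l$ times. This run stays in the affine hull of $K$ and within $O(1/l)$ of $[x,y]$. \qed
\end{proof}

Our main result is the following.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item For systems whose rates span a space of dimension at most two, in particular when $n\le2$ or $|M|\le2$, $\Reach$ is in NP for arbitrary obstacles.
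\item There are a finite set of open obstacles in $\Real^3$, with compact safety set $S$, and a rational point $x_t$ such that the set of $x_s\in\mathbb Q^3$ for which $\Reach(\Hh_4,S,x_s,x_t)$ holds is $\Sigma^0_1$-complete, and hence undecidable.
\item For closed obstacles, $\Reach$ is NEXPTIME-complete, and it is NP-complete for each fixed $n\ge3$. Both lower bounds hold when the rates are $e_1,\dots,e_n$.
\end{enumerate}
\end{theorem}

\section{Decidability}\label{sec:dec}

Let $h_1,\dots,h_k$ be the affine functions that describe the obstacles. A \emph{face} is a nonempty set of points defined by prescribing the sign ($-$, $0$, or $+$) of every $h_i$. Faces are convex and open in their affine hulls, and $S$ is a union of faces. Their number $N$ is at most $3^k$, and is $O(k^n)$ for fixed $n$.

For a face $F$, let $\st F$ be the open convex set defined by the strict sign conditions of $F$ alone. Call $F$ \emph{interior} if $\st F\subseteq S$. Any face that contains an interior point $x$ of $S$ is interior. Indeed, for $y\in\st F$ all points of $(x,y]$ have the signs of $y$, and those near $x$ lie in $S$. Let $C_F$ be the cone generated by the rates parallel to $F$.

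\begin{definition}[Critical Face]
A face $F\subseteq S$ is \emph{critical} if it is not interior, $\dim F\ge2$, and $\{0\}\ne C_F\ne C\cap\lin F$.
\end{definition}

\begin{theorem}\label{thm:dec}
On instances without critical faces, $\Reach$ is in NEXPTIME, and it is in NP for each fixed $n$.
\end{theorem}

The proof bounds the length of a witness. For a face $F\subseteq S$ let $D_F=C$ if $F$ is interior, and $D_F=C_F$ otherwise. A \emph{step} from $x$ to $y$ is one of the following.
\begin{itemize}
\item A \emph{jump}: $x$ and $y$ lie in one face $F\subseteq S$, and $y-x\in D_F$.
\item A \emph{move}: $x,y\in S$, the vector $y-x$ is a nonnegative multiple of a rate, and some face $F$, called the \emph{carrier}, contains one of $x,y$ and has the other in its closure.
\end{itemize}
A jump is realized by a safe run, by Lemma~\ref{lem:convex} applied to $\st F$ or to $F$. A move is itself a safe run, because $(x,y)\subseteq F$. Conversely, cut each segment of a safe run where it changes faces, and bisect the pieces. This turns the run into a chain of moves.

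\begin{lemma}\label{lem:short}
If there is no critical face and $x_t$ is safely reachable from $x_s$, then a chain of at most $8N+1$ steps leads from $x_s$ to $x_t$.
\end{lemma}
\begin{proof}
Take a shortest chain $x_0,\dots,x_L$. Call a face $F\subseteq S$ \emph{good} if $C\cap\lin F\subseteq D_F$. Interior faces and faces of dimension zero are good. If $x_i$ and $x_j$ lie in the same good face and $i<j$, then a jump joins them, so $j=i+1$. Hence at most $2N$ points of the chain lie in good faces, and at most $4N$ steps have such an endpoint. Call the other steps \emph{bad}.

A jump in a face that is not good is shortened by nothing above, so we first simplify such jumps. A face $F\subseteq S$ that is not good and has $C_F\ne\{0\}$ is not interior and satisfies $C_F\ne C\cap\lin F$. As it is not critical, it has dimension one. Every step of a shortest chain has nonzero displacement. Therefore a bad jump lies in a one-dimensional face, where it is also a move. Likewise, the carrier of a bad move has dimension one. Its relative boundary points are faces of dimension zero, hence good, so both endpoints of the move lie in the carrier.

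Two consecutive bad steps would thus be moves in the same one-dimensional face. They would cancel or merge into a single move, contradicting minimality. So there are at most $4N+1$ bad steps. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:dec}]
List the faces by inserting the $h_i$ one at a time and using linear programming. The sign vectors show which faces lie in $S$, which are interior, and which lie in the closure of which. Guess a length $L\le8N+1$, a face in $S$ for each point of the chain, the type of each step, and the mode of each move. The existence of a chain with these data is a system of strict and non-strict linear inequalities in the points and the durations. Everything takes time polynomial in $N$ and the input size. \qed
\end{proof}

If the obstacles are closed, then $S$ is open and every face in $S$ is interior. This gives the upper bounds in Theorem~\ref{thm:main}(3). If the rates span a space $V$ of dimension at most two, reject unless $x_t\in x_s+V$, and restrict the instance to $x_s+V$. There a two-dimensional face is open, so no face is critical. This proves Theorem~\ref{thm:main}(1). The criterion also covers, in every dimension, axis-parallel rates among boxes whose sides may be open or closed, because then $C_F=C\cap\lin F$ for all $F$.

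\section{Undecidability}\label{sec:undec}

We prove Theorem~\ref{thm:main}(2). Membership in $\Sigma^0_1$ holds because the existence of a safe run with a given number of segments is a sentence of linear real arithmetic. For hardness, fix a $\Sigma^0_1$-complete set $A\subseteq\mathbb N$.

An \emph{affine automaton} is a finite directed multigraph whose transitions are labelled by maps $f(\xi)=a\xi+b$ with $a,b\in\mathbb Q$ and $a\neq0$. A transition from $q$ to $q'$ with label $f$ takes the configuration $(q,\xi)$ to $(q',f(\xi))$. A run is \emph{bounded} if all its register values $\xi$ lie in $[-1,1]$. Appendix~\ref{app} proves the following.

\begin{proposition}\label{prop:affine}
There are an affine automaton, states $q_0\ne q_f$, and a computable sequence of rationals $\xi_\rho\in[-1,1]$ such that a bounded run leads from $(q_0,\xi_\rho)$ to $(q_f,0)$ if and only if $\rho\in A$.
\end{proposition}

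Delete every transition whose label $f$ has $f([-1,1])\cap[-1,1]=\emptyset$. Then replace each state with $i$ incoming and $o$ outgoing transitions by a path of $i+1+o$ states joined by identity transitions. Attach one incoming transition to each of the first $i$ states and one outgoing transition to each of the last $o$. The remaining state represents the original one. Now all in-degrees and out-degrees are at most two. An identity transition leaves $q_0$, and one enters $q_f$.

\begin{lemma}[Drawing]\label{lem:draw}
The states can be drawn as distinct rational points $P_q\in\Real^3$, and the transitions as runs of $\Hh_4$ with rational vertices, so that the following hold. Each of these runs uses all of $e_1,e_2,e_3$. Any two of their segments, called \emph{legs}, meet at most in a common endpoint. A vertex other than the $P_q$ belongs to exactly two legs, consecutive in one run.
\end{lemma}
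\begin{proof}
Place the points $P_q$ far apart. Give the transitions leaving $q$ distinct initial legs $[P_q,P_q+e_i]$, and those entering $q$ distinct final legs $[P_q-e_i,P_q]$, with $i\in\{1,2\}$. Give each transition a private staircase with legs $e_1,e_2,e_3$, far from everything else. It remains to connect finitely many pairs of loose ends, which we do one pair at a time.

Let $X$ be the union of the segments drawn so far. Then $\Real^3\setminus X$ is open and connected. Prolong the two loose ends slightly, to rational points outside $X$, and join these points by a rational polygonal path in $\Real^3\setminus X$. Each segment of this path has an open convex neighborhood that misses $X$. Since $C=\Real^3$, Lemma~\ref{lem:convex} replaces the segment by a run in that neighborhood. Erasing loops yields a simple run between the loose ends that meets $X$ only in those ends. \qed
\end{proof}

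\noindent{\bf Ribbons.} Call a vector \emph{skew} if its coordinates are nonzero and pairwise distinct. The planes spanned by two rates of $\Hh_4$ are $x(i)=0$ and $x(i)=x(j)$, so a skew vector lies in none of them. Choose a rational $\kappa>1$ larger than $|a|$ and $1/|a|$ for every slope $a$ of the automaton. Put $d=(1,\kappa,\kappa^2)$. Multiplying any set of coordinates of $d$ by one slope $a$ gives a skew vector.

Consider a transition with label $f$, drawn with vertices $P_0,\dots,P_k$, and let $r_j$ be the rate of its $j$-th leg. Let $I=\{\xi\in[-1,1]:|f(\xi)|\le1\}$. For $0\le j\le k$ define an affine map $G_j:\Real\to\Real^3$ by
\[
G_j(\xi)(i)=P_j(i)+\varepsilon\, d(i)\cdot
\begin{cases} f(\xi)&\text{if }e_i\in\{r_1,\dots,r_j\},\\ \xi&\text{otherwise.}\end{cases}
\]
The image of $G_j$ is a line with skew direction. Moreover,
\[
G_0(\xi)=P_0+\varepsilon\xi d,\qquad G_k(\xi)=P_k+\varepsilon f(\xi)d,
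\]
and $G_j(\xi)-G_{j-1}(\xi)$ is a multiple of $r_j$. For small $\varepsilon>0$ it is a positive multiple for all $\xi\in I$.

We call the directed segments $[G_{j-1}(\xi),G_j(\xi)]$, $\xi\in I$, the \emph{fibres} of the leg, and their union its \emph{panel}. A panel is a closed trapezoid, or a segment if $I$ is a point. It lies within $O(\varepsilon)$ of its leg. Fix a rational $\varepsilon$ so small that the above holds for all transitions and that disjoint legs have disjoint panels. Let $S$ be the union of all panels.

\begin{lemma}\label{lem:fibres}
Two distinct fibres meet only if they belong to different legs with a common vertex $P$, and then only in a common endpoint at their $P$-ends.
\end{lemma}
\begin{proof}
Fibres of one leg are disjoint, since $r_j$ is not parallel to the image of $G_{j-1}$. Suppose two legs share a vertex $P$. The $P$-ends of their fibres lie on one line $\ell$ with skew direction; if $P=P_q$, this line is $P_q+\Real d$. The two panels lie in half-planes $\ell+\Real_{\ge0}u$ and $\ell+\Real_{\ge0}u'$, where $u\ne u'$ are rates or negated rates. Each panel meets $\ell$ only in the $P$-ends of its fibres. Either $u'=-u$, or $u$, $u'$, and the direction of $\ell$ are linearly independent. In both cases the half-planes meet only in $\ell$. \qed
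\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(2)]
The set $S$ is compact. Each panel is an intersection of finitely many closed rational half-spaces. By distributivity, $\Real^3\setminus S$ is a finite union of open obstacles. Put
\[
x_s=P_{q_0}+\varepsilon\xi_\rho d,\qquad x_t=P_{q_f}.
\]
Both points are endpoints of fibres of identity transitions. A bounded run of the automaton from $(q_0,\xi_\rho)$ to $(q_f,0)$ gives a safe run along the corresponding fibres.

Conversely, take a safe run from $x_s$ to $x_t$. As the panels are finitely many closed convex sets, we can cut it into finitely many nondegenerate segments, each inside one panel. A panel lies in a plane spanned by its own rate and a skew vector, and no other rate is parallel to this plane. So each segment follows a fibre in the forward direction. By Lemma~\ref{lem:fibres} the run traverses a sequence of whole fibres, each beginning where the previous one ends.

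Within a transition the parameter $\xi$ is preserved, because each $G_j$ is injective. At a state, the value $f(\xi)$ of the incoming transition equals the parameter of the outgoing one. The fibres therefore spell out a bounded run from $(q_0,\xi_\rho)$ to $(q_f,0)$. By Proposition~\ref{prop:affine}, $x_t$ is safely reachable from $x_s$ exactly when $\rho\in A$. \qed
\end{proof}

\section{Complexity for Closed Obstacles}\label{sec:complexity}

We prove the lower bounds of Theorem~\ref{thm:main}(3). The rates are now $e_1,\dots,e_n$, so every run is monotone. Conversely, Lemma~\ref{lem:convex} turns any monotone polygonal path in the open set $S$ into a safe run with the same endpoints.

\subsection{Fixed Dimension}

\begin{theorem}
For closed obstacles and each fixed $n\ge3$, $\Reach$ is NP-hard.
\end{theorem}
\begin{proof}
Further coordinates can be left unused, so let $n=3$ and read coordinate indices modulo $3$. Take an instance of Subset Sum with positive integers $a_1,\dots,a_m$ and $b\le\sum a_i$. Put $L=1+2\sum a_i$ and $\eta=1/(2m+1)$. For $0\le j\le2m$ let $\Gamma_j=\{0\}$ if $j$ is even, and $\Gamma_j=\{0,a_i\}$ if $j=2i-1$. For $c\in\Gamma_j$ define an open \emph{slab of level} $j$ by
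\begin{gather*}
|x(j)-jL|<\tfrac L2,\qquad |x(j+1)-(j+1)L|<\tfrac L2,\\
(j-\tfrac32)L<x(j+2)<(j+\tfrac52)L,\qquad |x(j)+x(j+1)-(2j+1)L-c|<\eta .
\end{gather*}
Let $S$ be the union of the slabs. Its complement is closed and consists of $O(m^3)$ faces of the arrangement of the defining planes. The closures of these faces are the obstacles.

Given numbers $\alpha_{-1},\dots,\alpha_{2m+2}$, let $p_j$ be the point with $p_j(i)=iL+\alpha_i$ for $i=j-1,j,j+1$. Let $x_s$ be $p_0$ with $\alpha_{-1}=\alpha_0=\alpha_1=0$. Let $x_t$ be $p_{2m+1}$ with $(\alpha_{2m},\alpha_{2m+1},\alpha_{2m+2})=(b,-b,0)$. If a solution has partial sums $0=\sigma_0,\dots,\sigma_m=b$, take $\alpha_{2i}=\sigma_i$ and $\alpha_{2i+1}=-\sigma_i$. Then $p_j\le p_{j+1}$, and both points lie in a common slab of level $j$. So $x_t$ is safely reachable.

Conversely, take a safe run. By compactness it has points $x_s=y_0\le\dots\le y_r=x_t$ such that any two consecutive ones share a slab. Choose $r$ minimal, so that no slab is used twice. Distinct slabs meet only if their levels differ by one. The point $x_s$ lies only in level $0$, the point $x_t$ only in level $2m$, and each even level has one slab. Hence the levels are $0,1,\dots,2m$ in order. Let $c_j\in\Gamma_j$ be the parameters of these slabs, and put $\beta_j=y_j(j)-jL$.

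By monotonicity, $y_j(j)+y_{j+1}(j+1)$ lies between the values of $x(j)+x(j+1)$ at $y_j$ and at $y_{j+1}$. Thus $|\beta_j+\beta_{j+1}-c_j|<\eta$. Summing with alternating signs, and using $\beta_0=0$ and $\beta_{2m+1}=-b$, gives $|b-\sum_i c_{2i-1}|<1$. So $\sum_i c_{2i-1}=b$. \qed
\end{proof}

\subsection{Unbounded Dimension}

\begin{theorem}\label{thm:nexp}
For closed obstacles, $\Reach$ is NEXPTIME-hard.
\end{theorem}

We first encode a computation as a monotone path in $\Real^9$ that passes exponentially many checkpoints. We then describe all checkpoints by polynomially many obstacles in a larger space.

\smallskip\noindent{\bf Machines.} Fix a nondeterministic exponential-time Turing machine. Store the two halves of its tape in two stacks, with the state on top of the first. The alphabet is $\{0,\dots,g-1\}$ and includes a bottom marker $\bot$. A configuration is a pair of words, each containing $\bot$ exactly once, at its end. A rule $r=(u\to v)$, where $u=(u_1,u_2)$ and $v=(v_1,v_2)$, replaces the prefixes $u_1,u_2$ by $v_1,v_2$. In a rule, $\bot$ occurs only at the end of a word, and it occurs in $u_i$ exactly when it occurs in $v_i$.

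Let the machine erase its tape on acceptance and then idle in a fixed configuration $c_f$. From an input we compute in polynomial time a configuration $c_0$ and a number $N=2^p$, with $p\ge1$, such that the input is accepted exactly when $c_0$ reaches $c_f$ in $N$ steps.

\smallskip\noindent{\bf Rectangles.} For a letter $a$ put $\phi_a(t)=(t+a)/g$, and for a word put $\phi_{a_1\cdots a_k}=\phi_{a_1}\circ\dots\circ\phi_{a_k}$. Two intervals $\phi_w((0,1))$ meet exactly when one word is a prefix of the other. For a pair of words let $U(w_1,w_2)=\phi_{w_1}((0,1))\times\phi_{w_2}((0,1))$. For a rule $r$ let $f_r$ act on the $i$-th coordinate by the increasing map $\phi_{v_i}\circ\phi_{u_i}^{-1}$.

A word ending in $\bot$ is not a proper prefix of any word in a rule or configuration. Hence distinct configurations have disjoint rectangles, and for every configuration $c$:
\begin{quote}
($*$) $U(c)$ meets $U(u)$ if and only if $r=(u\to v)$ applies to $c$. In that case $U(c)\subseteq U(u)$ and $f_r(U(c))=U(c')$, where $c'$ is the result.
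\end{quote}

A vector $z\in\Real^4$ represents the rectangle $B(z)=[z(1),-z(2)]\times[z(3),-z(4)]$. The point of this representation is that $z\le z'$ implies $B(z')\subseteq B(z)$. Call $z$ \emph{proper} if $B(z)$ has nonempty interior. Define:
\begin{itemize}
\item $\In(z,c)$: $z$ is proper and $B(z)\subseteq U(c)$.
\item $\Step(z,z')$: $z'$ is proper, and for some rule $r=(u\to v)$ we have $\In(z,u)$ and $B(z')$ lies in the interior of $f_r(B(z))$.
\end{itemize}
Both are positive Boolean combinations of strict linear inequalities.

\smallskip\noindent{\bf Checkpoints.} Write points of $\Real^9$ as $x=(\tau,a,b)$ with $a,b\in\Real^4$. A scalar added to a vector is added to every coordinate. A point with $0\le\tau\le N$ is \emph{admissible} if it satisfies the following conditions.
\begin{enumerate}
\item If $\tau=0$, then $\In(a,c_0)$.
\item If $\tau$ is an odd integer, then $\Step(a-(\tau-1),\,b-\tau)$.
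\item If $\tau$ is a positive even integer, then $\Step(b-(\tau-1),\,a-\tau)$.
\item If $\tau=N$, then $\In(a-N,c_f)$.
\end{enumerate}

\begin{lemma}\label{lem:check}
The input is accepted if and only if a monotone path of admissible points leads from $\tau=0$ to $\tau=N$. If so, the path can be chosen polygonal and inside $[-1,N+1]^9$.
\end{lemma}
\begin{proof}
($\Leftarrow$) Choose points $x_0\le\dots\le x_N$ on the path, with $\tau=i$ at $x_i$. Consider the expression $a-i$ for even $i$, and $b-i$ for odd $i$. Let $z_i$ be its value at $x_i$, and $z_i'$ its value at $x_{i+1}$. Then $z_i\le z_i'$, and $\Step(z_i',z_{i+1})$ holds by some rule $r=(u\to v)$.

We have $B(z_0)\subseteq U(c_0)$. If $B(z_i)\subseteq U(c_i)$, then the nonempty set $B(z_i')$ lies in both $U(c_i)$ and $U(u)$. By ($*$), the rule takes $c_i$ to a configuration $c_{i+1}$ with $B(z_{i+1})\subseteq U(c_{i+1})$. Finally $B(z_N)$ is nonempty and lies in $U(c_N)\cap U(c_f)$, so $c_N=c_f$.

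($\Rightarrow$) Let $c_0,\dots,c_N=c_f$ be a computation. Let $B(z_i)$ be the closure of $U(c_i)$, shrunk about its center by the factor $1/(i+2)$. These factors decrease strictly, so ($*$) gives $\Step(z_i,z_{i+1})$. Put $z_{-1}=0$ and
\[
x_i=\begin{cases}(i,\;z_i+i,\;z_{i-1}+i-1)&\text{for even }i,\\ (i,\;z_{i-1}+i-1,\;z_i+i)&\text{for odd }i.\end{cases}
\]
These points are admissible. As $z_i\in[-1,1]^4$, they increase and lie in $[-1,N+1]^9$. Join them by segments, on whose relative interiors no condition applies. \qed
\end{proof}

\noindent{\bf Circuits.} Consider circuits whose leaves are affine functions of $x$, and whose other gates compute a minimum of two gates, a maximum of two gates, or a gate plus a constant. The conclusions of conditions 1--4 have the form $E_1>0,\dots,E_4>0$ for circuits $E_i$ of polynomial size. Define
\[
s_p=\tau,\qquad s_{j-1}=\min(s_j,\,2^j-s_j)\quad(j=p,\dots,1).
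\]
Since $-s_{j-1}=\max(-s_j,\,s_j-2^j)$, all the functions $\pm s_j$ are computed by $O(p)$ gates. For $0\le\tau\le N$, each fold preserves the distance to $2\mathbb Z$ and $s_j\in[0,2^j]$. So $s_0$ is the distance from $\tau$ to $2\mathbb Z$. In this range, $x$ is therefore admissible exactly when
\[
E=\min\bigl\{\max(\tau,E_1),\ \max(1-s_0,E_2),\ \max(s_0,1-\tau,E_3),\ \max(N-\tau,E_4)\bigr\}
\]
is positive at $x$.

List the gates as $g_1,\dots,g_k=E$, each after its inputs. Let $\Lambda\ge1$ bound the absolute values of the coefficients of the variables in the leaves, and put $\sigma(x)=\Lambda\sum_i x(i)$. By induction, every $g_j$ is $\Lambda$-Lipschitz for the $\ell_1$-norm. Hence $g_j+\sigma$ is nondecreasing along monotone paths.

\begin{proof}[of Theorem~\ref{thm:nexp}]
Add a coordinate $w_j$ for every gate, so that $n=9+k$, and abbreviate $y_j=w_j-\sigma(x)$. Consider the clause $y_k>0$ together with the following clauses.
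\[
\begin{array}{ll}
y_j<g_j(x)&\text{if $g_j$ is a leaf},\\
y_j<y_i+c&\text{if }g_j=g_i+c,\\
\text{the two clauses }y_j<y_i,\ \ y_j<y_{i'}\quad&\text{if }g_j=\min(g_i,g_{i'}),\\
y_j<y_i\ \vee\ y_j<y_{i'}&\text{if }g_j=\max(g_i,g_{i'}).
\end{array}
\]
For each clause, the points that violate it and satisfy $0\le\tau\le N$ form a closed obstacle. Put
\[
W=N+2+\max_j|g_j(0)|+18\Lambda(N+1),
\]
and let $x_s=(-W,\dots,-W)$ and $x_t=(W,\dots,W)$. This instance is computable in polynomial time.

At a safe point with $0\le\tau\le N$, induction gives $y_j<g_j(x)$ for all $j$, so $E(x)>0$. Thus the part of a safe run with $0\le\tau\le N$ projects to a monotone path of admissible points. By Lemma~\ref{lem:check} the input is accepted.

Conversely, take the polygonal path of Lemma~\ref{lem:check}. By compactness there is $\delta>0$ with $k\delta<1$ and $k\delta<E$ along the whole path. Lift the path by setting
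\[
w_j=g_j(x)+\sigma(x)-j\delta .
\]
Then $y_j=g_j(x)-j\delta$, and all clauses hold. The lifted path is polygonal and monotone, and it lies in $[-W,W]^n$. Join $x_s$ to its first point, and its last point to $x_t$. Apart from these two points, the added segments have $\tau\notin[0,N]$, so they are safe. Lemma~\ref{lem:convex} now gives a safe run from $x_s$ to $x_t$. \qed
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

Three is the least dimension in which the reach-avoid problem is undecidable, and four modes suffice there. Closed obstacles restore decidability, with complexity NP-complete in each fixed dimension $n\geq3$ and NEXPTIME-complete in general. We have not settled decidability for exactly three linearly independent rates among arbitrary obstacles, which is the only gap in the number of modes. Nor do we claim that the NP bound in the plane is optimal.

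\appendix
\section{Proof of Proposition~\ref{prop:affine}}\label{app}

A \emph{counter automaton} is a nondeterministic finite automaton with two counters ranging over $\mathbb Z$. Each transition adds a vector of $\{-1,0,1\}^2$ to the counters, or tests that a specified counter is zero.

\begin{lemma}
There is a counter automaton that can reach a state $\ell_{halt}$ from its initial state $q_0$ with counters $(2^\rho,0)$ if and only if $\rho\in A$.
\end{lemma}
\begin{proof}
By Minsky~\cite[Chapter~14]{Min67}, some program with one positive integer register halts on $2^\rho$ exactly when $\rho\in A$. Its instructions multiply by a constant $k$, or test divisibility by $k$ and divide if possible, branching on the outcome.

For $a,b\ge1$ and $r\ge0$, let $T(a,b,r)$ be the following routine. Add $(-r,0)$. Add $(-a,1)$ any number of times. Test the first counter. Add $(b,-1)$ any number of times. Test the second counter. Add $(r,0)$.

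From $(m,0)$ the routine can be completed exactly when $m=at+r$ with $t\in\mathbb N$, and it then yields $(bt+r,0)$. Multiplication is $T(1,k,0)$, and successful division is $T(k,1,0)$. Failed division is the choice of some $T(k,k,r)$ with $0<r<k$. Finally, split all additions into unit steps. \qed
\end{proof}

\subsection{Reduction}

The affine automaton simulates the counter automaton without performing its tests. Instead, each test leaves a mark in the register. Two later passes can erase exactly the marks of correct tests.

\smallskip\noindent{\bf Weights.} Let $(p_0,p_1,p_2,p_3)=(29,31,37,41)$, and let $e$ be a positive common multiple of the numbers $p_i-1$. A \emph{position} is a vector $v=(v_0,\dots,v_3)\in\mathbb Z^4$, and its \emph{weight} is
\[
\omega(v)=\bigl(29^{v_0}\,31^{v_1}\,37^{v_2}\,(41/128)^{v_3}\bigr)^e .
\]
By Fermat's little theorem, $\omega(v)/p_i^{ev_i}$ has numerator and denominator prime to $p_i$ and is congruent to $1$ modulo $p_i$.

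Let $D=\{2\}\times\{1,2,3\}^2\times\{1,30\}$. For $\delta\in D$ we have $\omega(\delta)>1$ if $\delta_3=1$. We have $\omega(\delta)<1$ if $\delta_3=30$, because $29^2\,31^3\,37^3<3^{30}$. Let $K$ be the largest of the numbers $\omega(\delta)^{\pm1}$, and call $v$ \emph{balanced} if $1/K\le\omega(v)\le K$. The \emph{balancing rule} at $v$ chooses $\delta_3=1$ if $\omega(v)\le1$, and $\delta_3=30$ otherwise. It takes a balanced $v$ to a balanced $v+\delta$.

\smallskip\noindent{\bf Transitions.} Write $\langle\delta,c\rangle$ for the map $\xi\mapsto\xi/\omega(\delta)+c$, and put $\gamma_1=1$, $\gamma_2=3$. The states are those of the counter automaton together with $r_1,s_1,r_2,s_2$, and $q_f=s_2$.
\begin{itemize}
\item \emph{Simulation.} A transition that adds $(\eta_1,\eta_2)$ becomes the transitions $\langle(2,2+\eta_1,2+\eta_2,h),0\rangle$ for $h\in\{1,30\}$. A test of counter $j$ becomes the transitions $\langle(2,2,2,h),\pm\gamma_j\rangle$.
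\item \emph{Return.} The transitions $\ell_{halt}\to r_1$ and $s_1\to r_2$ have label $\langle0,0\rangle$. Each $r_j$ has loops $\langle-\delta,0\rangle$ for $\delta\in D$.
\item \emph{Check.} The transition $r_j\to s_j$ has label $\langle0,-7\rangle$. Each $s_j$ has loops $\langle\delta,c\rangle$ for all $\delta\in D$ with $\delta_j=2$ and all $c\in\{0,\pm\gamma_j\}$.
\end{itemize}

\noindent{\bf Input and Marks.} Let $v^\rho$ be the position reached from $0$ by $2^\rho$ moves $(2,3,2,h)$, with $h$ chosen by the balancing rule. The initial register value is $14/\omega(v^\rho)$.

To a run we attach a current position $v$, initially $v^\rho$, and a list of \emph{marks}, initially the single mark $(0,14)$. A transition $\langle\delta,c\rangle$ adds $\delta$ to $v$ and then, if $c\neq0$, leaves the mark $(v,c)$. By induction,
\begin{equation}\label{eq:inv}
\omega(v)\,\xi=\sum_{\text{marks }(u,c)}c\,\omega(u).
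\end{equation}
During the simulation, counter $j$ equals $v_j-v_0$.

\subsection{Correctness of the Reduction}

\begin{lemma}
If a run reaches $(s_2,0)$, then $\rho\in A$.
\end{lemma}
\begin{proof}
Let $L_0$ consist of the initial mark followed by the marks of the simulation. For $j=1,2$ let $L_j$ consist of the marks left on entering $s_j$ and at $s_j$. Along each list, the positions increase strictly in all four coordinates. By~\eqref{eq:inv}, the sum of $c\,\omega(u)$ over all marks is zero. We repeatedly delete heads of lists while keeping this sum zero.

Suppose some mark remains, and fix $i\in\{0,1,2,3\}$. Let $\mu$ be the least $i$-th coordinate of a remaining mark. Only heads attain $\mu$; let $T_i$ be the set of lists whose heads do. Divide the sum by $p_i^{e\mu}$ and reduce modulo $p_i$. The coefficients $c$ of the heads in $T_i$ then add up to $0$ modulo $p_i$. Their sum has absolute value at most $28<p_i$, so it is zero.

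At most one nonempty set of heads has coefficient sum zero:
\begin{itemize}
\item Initially the coefficients are $14,-7,-7$, and the set must contain all three.
\item Afterwards the coefficients in $L_0$, $L_1$, $L_2$ lie in $\{\pm1,\pm3\}$, $\{\pm1\}$, $\{\pm3\}$. All are odd, so the set has two elements. It must be $\{L_0,L_j\}$, where the head of $L_0$ has coefficient $\pm\gamma_j$.
\end{itemize}
Hence $T_i$ does not depend on $i$. The heads in this set have equal positions, so their terms cancel, and we delete them.

The first deletion shows that $L_1$ and $L_2$ start at position $0$. Every move at $s_j$ has $\delta_j=\delta_0$, so every mark of $L_j$ satisfies $u_j=u_0$. The later deletions show that each mark left by a test of counter $j$ has the position of a mark of $L_j$. Thus every test was correct, and the simulation is a run of the counter automaton to $\ell_{halt}$. \qed
\end{proof}

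\begin{lemma}
If $\rho\in A$, then some run reaches $(s_2,0)$ with $|\xi|\le K(14+12K)$ throughout.
\end{lemma}
\begin{proof}
Simulate a halting run, following the balancing rule. Regard the moves that define $v^\rho$ as the beginning of this simulation. Let $\Sigma_j$ be the sum of $c\,\omega(u)$ over the marks left so far by tests of counter $j$. At each such test choose the sign of $c$ so that $c\,\Sigma_j\le0$. Then $|\Sigma_j|\le3K$ at all times.

At $r_1$ undo all moves in reverse order, returning to $0$ through balanced positions, and enter $s_1$. Cut the moves of the simulation into blocks, each ending at a test of counter $1$, and discard what follows the last such test. Each block begins and ends at balanced positions with $v_1=v_0$. So replacing $\delta_1$ by $2$ in every move of a block preserves its total displacement.

Perform the modified moves of each block in the following order. While moves with $\delta_3=1$ and with $\delta_3=30$ both remain, follow the balancing rule. After that the weight changes monotonically to its balanced final value. All positions are therefore balanced. On the last move of the block, leave a mark with the coefficient opposite to that of the test.

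Then go to $r_2$, undo these moves, enter $s_2$, and treat counter $2$ in the same way. All marks now cancel, so $\xi=0$ by~\eqref{eq:inv}.

At every moment the marks at position $0$ contribute at most $14$ to the right side of~\eqref{eq:inv}. The uncancelled test marks of counter $j$ contribute a difference of two values of $\Sigma_j$, of absolute value at most $6K$. Since $\omega(v)\ge1/K$, the bound follows. \qed
\end{proof}

Divide the initial register value and all additive constants by $K(14+12K)$. The initial values then lie in $[-1,1]$, and the last two lemmas give Proposition~\ref{prop:affine}.

\end{document}
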